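# A Short Proof of the 50% Theorem for K-Cuts

Claude

*Autonomous unpublished manuscript*

---

A *k-cut* is the Gomory mixed integer cut (GMIC) of k times a tableau row. Consider a pure integer program, a row whose right-hand side has fractional part $f_0$, and an integer $k\ge2$ with $kf_0$ non-integral. Cornuéjols, Li and Vandenbussche showed that, if the fractional part of a coefficient is uniformly distributed, then the k-cut and the GMIC are equally likely to be strictly stronger on its variable. The common probability is $\frac{1-f_0}{2}$, $\frac12$ or $\frac{f_0}{2}$, depending on $kf_0$. We prove this theorem, with its exact values, by one substitution and the formula for $1+2+\dots+l$. The same substitution gives their results on groups of k-cuts, with one endpoint corrected.

(*Integer Programming; Gomory Mixed Integer Cut; K-cut; Variable-wise Comparison*)

---

## 1. Introduction

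Gomory's mixed integer procedure [5] turns a tableau row into a cutting plane. Applied to an integer multiple of the row, it usually gives a different cut, and one may ask which of the two has the better coefficients.

Cornuéjols, Li and Vandenbussche [3] answered this question for a uniformly random coefficient. They plot both coefficients as piecewise linear functions, list the subintervals on which each graph is lower, and add up the lengths. The lists fill three tables, with 32 rows in all, for three ranges of the parameters.

Gomory and Johnson [6] showed that minimal valid functions satisfy the symmetry $\pi(r)+\pi(f_0-r)=1$; see also [2, Theorem 1.1]. The reflection $r\mapsto f_0-r$ therefore exchanges the set where one such function is smaller than another with the set where it is larger. Dash and Günlük [4] generalized the comparison in [3]. We recall this reflection as their argument, but have not checked the recollection against their full text. It applies to many more cuts than we consider, and it is the simplest earlier argument we know. By itself, however, it shows only that the two probabilities are equal. Their value depends on the probability of a tie, which can be $0$, $f_0$ or $1-f_0$, and finding it takes a second argument that compares the linear pieces of the two graphs.

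In this paper, wins, losses and ties come from a single calculation, which uses neither the symmetry nor the linear pieces of the k-cut. We take the GMIC coefficient $t$ as the variable. The k-cut is then strictly stronger exactly when $(lt,(l+1)t)$ contains an integer, where $l$ is an integer that takes at most two values for a given row and multiplier. Section 2 proves this criterion, and Section 3 deduces the theorem. Section 4 is not needed for the theorem; it shows that the criterion also settles the comparison with groups of k-cuts. The proofs use no outside results.

## 2. The coefficients of GMICs and k-cuts

Write $\{y\}=y-\lfloor y\rfloor$. Let $x_0=\bar a_0-\sum_{j\in J}\bar a_jx_j$ be a tableau row in nonnegative integer variables, with $f_j=\{\bar a_j\}$ and $f_0=\{\bar a_0\}>0$. For $0<g<1$, define the function of period 1

$$G_g(y)=\min\left(\frac{y-\lfloor y\rfloor}{g},\ \frac{\lceil y\rceil-y}{1-g}\right). \tag{1}$$

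Let $k$ be a positive integer and put $g=\{kf_0\}$. Divided by their right-hand sides, the GMIC and the k-cut are

$$\sum_{j\in J}G_{f_0}(f_j)\,x_j\ge1 \qquad\text{and}\qquad \sum_{j\in J}G_g(kf_j)\,x_j\ge1. \tag{2}$$

As in [3], the k-cut is defined only when $g>0$. Whenever we speak of a k-cut, $kf_0$ is therefore non-integral.

DEFINITION 1. *Of two cuts with right-hand side 1, the first is stronger on $x_j$ if its coefficient of $x_j$ is at most that of the second, and strictly stronger if it is smaller. They tie on $x_j$ if the coefficients are equal.* □

The cuts in (2) tie when $f_j=0$ or $f_j=f_0$. Any other $f_j$ lies in the *left side* $(0,f_0)$ or the *right side* $(f_0,1)$. Let $L$ be the length of the side containing $f_j$, and let $t=G_{f_0}(f_j)\in(0,1)$ be the GMIC coefficient. Then

$$f_j=Lt\ \text{ on the left side},\qquad f_j=1-Lt\ \text{ on the right side}. \tag{3}$$

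LEMMA 1. *Let $l=\lfloor kL\rfloor$. The k-cut is strictly stronger on $x_j$ than the GMIC if and only if $(lt,(l+1)t)$ contains an integer. It is stronger if and only if $[lt,(l+1)t]$ contains an integer.*

PROOF. By (1), $G_g(y)<t$ holds if and only if the interval

$$\big(y-gt,\ y+(1-g)t\big) \tag{4}$$

contains $\lfloor y\rfloor$ or $\lceil y\rceil$, that is, contains an integer. The same holds for $G_g(y)\le t$ and the closed interval. We apply this to a number $y\equiv kf_j \pmod 1$ supplied by (3).

On the left side, $kL=l+g$. Taking $y=kLt$ turns (4) into $(lt,(l+1)t)$.

On the right side, $kL=l+1-g$. Taking $y=-kLt$ turns (4) into $(-(l+1)t,-lt)$, the mirror image of the same interval. □

The first step of this proof is the familiar description of a GMIC coefficient as a minimum over integer translates, as in Balas and Jeroslow [1]. The step we have not seen elsewhere is the substitution, which makes $g$ cancel.

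## 3. Comparing the GMIC with one k-cut

THEOREM 1 (Cornuéjols, Li and Vandenbussche). *Let $k\ge2$ be an integer with $kf_0$ non-integral, and let $f_j$ be uniformly distributed in $[0,1)$. The probability that the k-cut is strictly stronger on $x_j$ than the GMIC equals the probability that the GMIC is strictly stronger on $x_j$ than the k-cut. Their common value is*

*(i) $\frac{1-f_0}{2}$ if $kf_0<1$;*

*(ii) $\frac12$ if $1<kf_0<k-1$;*

*(iii) $\frac{f_0}{2}$ if $kf_0>k-1$.*

PROOF. Condition on the side containing $f_j$. It has probability $L$, and by (3), $t$ is uniform in $(0,1)$. We apply Lemma 1.

If $kL<1$, then $l=0$. The interval $[0,t]$ contains an integer and its interior does not, so the cuts tie on the whole side.

If $kL>1$, then $l\ge1$. A tie requires $lt$ or $(l+1)t$ to be an integer, which happens for only finitely many $t$. The k-cut is strictly stronger exactly when $lt<i<(l+1)t$ for some integer $i$, that is, when $t$ lies in one of the disjoint intervals

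$$\Big(\frac{i}{l+1},\ \frac il\Big),\qquad i=1,\dots,l. \tag{5}$$

Their total length is

$$\frac{1+2+\dots+l}{l(l+1)}=\frac12 .$$

Hence a side contributes $L/2$ to each of the two probabilities if $kL>1$, and nothing otherwise. The left side contributes when $kf_0>1$, and the right side when $kf_0<k-1$. □

Parts (i), (ii) and (iii) are Theorems 1(ii), 3(i) and 3(ii) of [3], respectively. In each case, given that the cuts do not tie, each is strictly stronger with probability exactly 50%. Through (3), the endpoints in (5) are the crossing points tabulated in [3].

Theorem 1(i) of [3] adds that, for $kf_0<1$, the k-cut is stronger on every variable than the Gomory fractional cut, whose coefficients are $f_j/f_0$. This is immediate from (1), since $g=kf_0$ and

$$G_g(kf_j)\le\frac{\{kf_j\}}{kf_0}\le\frac{f_j}{f_0}.$$

EXAMPLE 1. Let $f_0=\frac38$ and $k=4$. Then $l=1$ on the left side and $l=2$ on the right side. By (3) and (5), the 4-cut is strictly stronger exactly when

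$$f_j\in\Big(\frac3{16},\frac38\Big)\cup\Big(\frac38,\frac7{12}\Big)\cup\Big(\frac{11}{16},\frac{19}{24}\Big).$$

The lengths add up to $\frac{9}{48}+\frac{10}{48}+\frac{5}{48}=\frac12$. □

## 4. Comparing the GMIC with a group of k-cuts

For consecutive values of $l$, the intervals in Lemma 1 fit end to end. A group of k-cuts is therefore governed by a single interval.

THEOREM 2. *Let $M\ge2$ be an integer with $Mf_0$ non-integral, and consider the k-cuts with $2\le k\le M$. Let $f_j$ lie in a side with $q=\lfloor ML\rfloor\ge1$.*

*(i) If $t<\frac1{q+1}$, the GMIC is stronger on $x_j$ than all these cuts, and strictly stronger than those with $kL>1$.*

*(ii) If $t\ge\frac1{q+1}$, one of these cuts is stronger on $x_j$ than the GMIC. If also $1/t\notin\{2,\dots,q+1\}$, one of them is strictly stronger.*

PROOF. (i) A cut with $l=0$ ties with the GMIC. For $1\le l\le q$, the interval $[lt,(l+1)t]$ lies inside $(0,1)$ and so contains no integer.

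(ii) Since $t<1\le(q+1)t$, we have $1\in[lt,(l+1)t]$ for some $l\in\{1,\dots,q\}$. The point 1 is interior unless $1/t\in\{2,\dots,q+1\}$. By Lemma 1, it remains to find $k\in\{2,\dots,M\}$ with $l<kL<l+1$. If $l=q$, take $k=M$. If $l<q$, the interval $(l,l+1)$ contains a multiple $kL$ because $L<1$, and $1<kL<ML$ gives $2\le k<M$. □

The two corollaries below contain Theorems 2 and 4 of [3].

COROLLARY 1. *Let $K\ge2$ be an integer with $Kf_0<1$, and let $f_j$ be uniformly distributed in $[0,1)$. With probability $\frac{(K-1)(1-f_0)}{K}$, some k-cut with $2\le k\le K$ is strictly stronger on $x_j$ than the GMIC. With probability $\frac{1-f_0}{K}$, the GMIC is strictly stronger on $x_j$ than all of them.*

PROOF. On the left side, $l=0$ for every $k\le K$, so all the cuts tie. On the right side, $l=k-1\ge1$, and Theorem 2 applies with $M=K$ and $q+1=K$. □

COROLLARY 2. *Let $f_0\ge\frac12$, and let $q<Mf_0<q+1$ for integers $q\ge1$ and $M\ge2$.*

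*(i) If $0<f_j<\frac{f_0}{q+1}$, the GMIC is strictly stronger on $x_j$ than every k-cut with $2\le k\le M$.*

*(ii) If $\frac{f_0}{q+1}<f_j\le f_0$, one of these k-cuts is stronger on $x_j$ than the GMIC, and strictly so for all but finitely many $f_j$.*

*(iii) If $f_0>\frac12$, the 2-cut ties with the GMIC for $f_j\in[f_0,1)$. If $f_0=\frac12$, the 3-cut is strictly stronger than the GMIC for $f_j\in(\frac12,\frac34)$.*

PROOF. Recall that all the cuts tie at $f_j=f_0$. Parts (i) and (ii) are Theorem 2 on the left side, where $t=f_j/f_0$ and every k-cut with $k\ge2$ has $kL>1$. Part (iii) is Lemma 1 on the right side. In its first case $l=0$. In its second case $l=1$ and $t=2(1-f_j)\in(\frac12,1)$, so $1\in(t,2t)$. □

In [3], part (i) is stated with the endpoint $f_j=\frac{f_0}{q+1}$ included. That point must be left out, because there $(q+1)t=1$ and the M-cut ties with the GMIC. For instance, with $f_0=\frac34$, $M=2$ and $f_j=\frac38$, both coefficients equal $\frac12$. No probability is affected.
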